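\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\Span}{\mathbb S}
\newcommand{\Var}{\mathbb V}
\newcommand{\EE}{\mathbb E}
\newcommand{\Vs}{\mathbf V^\star}
\newcommand{\kR}{\mathfrak R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\KLUCRL}{\textnormal{\textsc{KL-Ucrl}}}

\title{A Short Proof of the Variance-Aware Regret Bound\\ for KL-UCRL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

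\begin{abstract}
Regret minimization in a finite average-reward Markov Decision Process (MDP) is studied for the \KLUCRL\ algorithm. For ergodic MDPs with $S$ states, Talebi and Maillard (2018) gave a regret bound with leading term $\Ot\bigl(\sqrt{S\sum_{s,a}\Vs_{s,a}T}\bigr)$, where $\Vs_{s,a}$ is the variance of the optimal bias one step after the state-action pair $(s,a)$. We give a short proof of their theorem. We add to the optimistic bias a small multiple of the square of its error. The resulting potential bounds the regret of every single step, and the theorem follows by summation and one use of the Azuma--Hoeffding inequality. The proof involves no sub-optimality gaps, contraction or mixing. It gives smaller leading constants and an explicit remainder term, and it applies to every communicating MDP.
\end{abstract}

\section{Introduction}

We study a learner that moves through an unknown MDP $M$ along one uninterrupted trajectory. The MDP has a set $\cS$ of $S\ge2$ states and a set $\cA$ of $A$ actions. At time $t$, the learner sees the state $s_t$ and picks an action $a_t$. It collects a reward $r_t\in[0,1]$ with mean $\mu(s_t,a_t)$ and moves to a state $s_{t+1}$ drawn from $p_{s_t,a_t}$. For a distribution $p$ and a function $f$ on $\cS$, we write
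\[
pf=\sum_y p(y)f(y),\qquad \Var_p(f)=\sum_y p(y)\bigl(f(y)-pf\bigr)^2,\qquad \Span(f)=\max f-\min f .
\]
We assume that $M$ is communicating: every state can be reached from every other under some policy. The optimal gain $g^\star\in[0,1]$, which is the best long-run average reward, is then the same from all states. Together with the optimal bias $b^\star$, it solves the Bellman optimality equation \citep{puterman}
\begin{equation}\label{eq:bellman}
g^\star+b^\star(s)=\max_{a\in\cA}\bigl(\mu(s,a)+p_{s,a}b^\star\bigr),\qquad s\in\cS .
\end{equation}

\begin{definition}[Regret and local variance]
The regret after $T$ steps is $\kR_T=Tg^\star-\sum_{t=1}^T r_t$. The local variance at $(s,a)$ is $\Vs_{s,a}=\Var_{p_{s,a}}(b^\star)$.
\end{definition}

Optimistic algorithms follow the best policy of the most favourable model that is consistent with the data. In \textsc{Ucrl2} \citep{jaksch}, consistency is measured in $L_1$ norm. In \KLUCRL\ \citep{filippi}, it is measured by the Kullback--Leibler (KL) divergence. Both were first shown to have regret $\Ot(DS\sqrt{AT})$, where $D$ is the diameter of $M$. The main theorem of \citet{talebi} refines this for \KLUCRL. It states that if $M$ is ergodic with mixing time $T_M$, then with probability at least $1-6\delta$,
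\begin{equation}\label{eq:TM}
\begin{split}
\kR_T\le{}&\Bigl(31\sqrt{S\textstyle\sum_{s,a}\Vs_{s,a}}+35S\sqrt A+\sqrt2D+1\Bigr)\sqrt{TB}\\
&+\Ot\Bigl(SA\bigl(T_MSA+D+S^{3/2}\bigr)\log T\Bigr).
\end{split}
\end{equation}
Here $B=\log(2eS^2A\log(T)/\delta)$, and $\Ot$ hides powers of $B$.

The difficulty is that the algorithm plans with an optimistic bias $u$, whereas \eqref{eq:TM} involves the variance of $b^\star$. \citet{talebi} control $u-b^\star$ state by state once every pair has been sampled often enough, using the sub-optimality gaps and a contraction property of the optimal chain. They treat the earlier episodes by a mixing argument. They also need two transportation inequalities for the KL divergence, and two lemmas that compare variances under the true, empirical and optimistic transition laws.

\paragraph{Main contributions.}
We prove a bound that implies \eqref{eq:TM} (Theorem~\ref{thm:main}), and we never show that $u$ is close to $b^\star$. Instead, we run the basic argument of \citet{jaksch} with $u$ replaced by the potential
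\[
U=u+\frac{(u-b^\star-c)^2}{8(D+2)},\qquad c=\min(u-b^\star).
\]
The expected increment of the square pays, at every step, for the variance of $u-b^\star$. This is Lemma~\ref{lem:drift}, whose proof amounts to expanding one square and completing another. We also pass from the KL divergence to the Hellinger distance. One application of Cauchy--Schwarz then replaces the transportation and variance comparison lemmas. The only concentration results we quote are the Azuma--Hoeffding inequality and the validity of the confidence sets \citep{filippi}. Both are already needed for the bound $\Ot(DS\sqrt{AT})$, and both are also quoted by \citet{talebi}.

\paragraph{Related work.}
We know of no other proof of \eqref{eq:TM}, but both of our tools have precedents. Bounding a sum of conditional variances by telescoping a square is the law-of-total-variance method, used for finite horizons by \citet{azar}. The closest work under the average-reward criterion is that of \citet{fruit}, who apply this method to the optimistic bias and obtain regret $\Ot(S\sqrt{DAT})$ for a Bernstein version of \textsc{Ucrl2}. In episodic problems it has also been applied to the difference between optimistic and optimal values; see \citet{zhou23} and \citet[Lemma~18]{zhou26}. Such analyses bound a cumulative variance by a separate concentration argument and substitute the result into the regret bound. Our contribution is to put the square inside the potential, as one does with a quadratic Lyapunov function, so that no cumulative variance has to be bounded.

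Lemma~\ref{lem:hellinger} is not new in substance. An equivalent inequality, up to constants, is \citet[Lemma~4.3]{wangK}, and \citet{wangZ} use it to analyze optimistic model-based learning in episodic MDPs.

Finally, other algorithms are now known to achieve better rates. \citet{boone} attain the minimax rate, and \citet{zamir} obtain optimal variance-dependent bounds. These results rely on different planning procedures and do not bound the regret of \KLUCRL.

\section{Background Material and the Algorithm}

This section fixes notation and isolates the property of \KLUCRL\ that we use. Its two lemmas are standard \citep[see][]{jaksch} and are proved in Appendix~\ref{app:background}.

\begin{definition}[Diameter and mixing time]
Let $\tau_\pi(x,y)$ be the expected number of steps that the stationary policy $\pi$ takes to reach $y$ from $x$. The diameter is $D=\max_{x\ne y}\min_\pi\tau_\pi(x,y)$. The mixing time of an ergodic MDP is $T_M=\max_\pi\max_{x,y}\tau_\pi(x,y)$. In particular, $1\le D\le T_M$.
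\end{definition}

\begin{lemma}[Span]\label{lem:span}
If $p_{s,a}f-f(s)\le1$ for all $(s,a)$, then $\Span(f)\le D$. In particular, $\Span(b^\star)\le D$.
\end{lemma}

\paragraph{The \KLUCRL\ algorithm.}
Fix $T\ge3$ and $\delta\in(0,1)$. With $B$ as above and $G=B+1/\log T$, set
\[
C_p=S\bigl(B+(1+1/G)\log G\bigr),\qquad C_\mu=\log(4SA\log(T)/\delta)/1.99 .
\]
Since $B\ge2$ and $(1+1/G)\log G\le(G+1)/e\le(B+2)/e\le B$, we have
\begin{equation}\label{eq:radii}
C_p\le2SB,\qquad C_\mu\le B,\qquad \log(1/\delta)\le B .
\end{equation}

The algorithm works in episodes, and episode $k$ starts at time $t_k$. Let $N_k(s,a)$ be the number of visits to $(s,a)$ before $t_k$, and put $N_k^+=\max(N_k,1)$. Let $\hat\mu_k(s,a)$ and $\hat p^{\,k}_{s,a}$ be the empirical mean reward and transition law over these visits. The confidence set $\cM_k$ consists of the MDPs $M'$, with mean rewards $\mu'\in[0,1]$ and transitions $p'$, such that
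\[
\KL(\hat p^{\,k}_{s,a},p'_{s,a})\le\frac{C_p}{N_k(s,a)}
\quad\text{and}\quad
|\hat\mu_k(s,a)-\mu'(s,a)|\le\sqrt{\frac{C_\mu}{N_k(s,a)}}
\]
whenever $N_k(s,a)>0$. The algorithm selects a model $(\tilde\mu_k,\tilde p^{\,k})\in\cM_k$ and a policy $\tilde\pi_k$. It follows $\tilde\pi_k$ until the pair $(s,a)$ that it is about to play has already been played $N_k^+(s,a)$ times in the episode. A new episode then begins.

The selection rule is the one for which \eqref{eq:TM} is stated. Let $\tilde g^\star_k$ be the largest gain of any policy in any MDP of $\cM_k$. Let $\tilde b^\star_k$ be the associated optimal bias, which solves the extended optimality equation
\begin{equation}\label{eq:extended}
\tilde g^\star_k+\tilde b^\star_k(s)=\max_{a\in\cA,\;M'\in\cM_k}\bigl(\mu'(s,a)+p'_{s,a}\tilde b^\star_k\bigr).
\end{equation}
The gain $\tilde g_k$ and bias $\tilde b_k$ of $\tilde\pi_k$ in the selected model are required to satisfy
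\begin{equation}\label{eq:rule}
\tilde g_k\ge\tilde g^\star_k-1/\sqrt{t_k},\qquad \max_s|\tilde b_k(s)-\tilde b^\star_k(s)|\le1/\sqrt{t_k}.
\end{equation}

\begin{proposition}[{\citealp[Proposition~1]{filippi}}]\label{prop:conf}
With probability at least $1-2\delta$, we have $M\in\cM_k$ for all $k$ with $t_k\le T$.
\end{proposition}

The selection rule enters the analysis only through the next lemma.

\begin{lemma}[Optimism]\label{lem:optimism}
If $M\in\cM_k$, there is a function $u_k$, determined at time $t_k$, such that $\Span(u_k)\le D+2$ and
\[
g^\star-1/\sqrt{t_k}\le\tilde\mu_k(s,a)+\tilde p^{\,k}_{s,a}u_k-u_k(s)\qquad\text{for all $s$, with $a=\tilde\pi_k(s)$.}
\]
\end{lemma}

\section{Transportation Inequalities and the Hellinger Distance}

We now state the two inequalities behind the regret bound. Both are deterministic, and both are proved in Appendix~\ref{app:ineq}. Let $H(p,q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance. As it is a metric, we can compare the optimistic and true transition laws directly and take all variances under the true law.

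\begin{lemma}[Hellinger transportation]\label{lem:hellinger}
For all distributions $p,q$ and every function $f$ on $\cS$,
\begin{align*}
(i)\quad& H(p,q)^2\le\KL(p,q),\\
(ii)\quad& qf-pf\le2H(p,q)\sqrt{\Var_p(f)}+\Span(f)H(p,q)^2 .
\end{align*}
\end{lemma}

Applied to an optimistic bias $u$, part (ii) produces the variance of $u$. The next lemma trades it for the variance of the true bias $b$. In our application, $\rho$ is the regret of one step, and the two inequalities in \eqref{eq:sandwich} come from Bellman optimality and from optimism.

\begin{lemma}[One-step inequality]\label{lem:drift}
Let $L>0$, and let $b$ and $u$ be functions on $\cS$ with span at most $L$. Define
\[
w=u-b-\min(u-b),\qquad U=u+\frac{w^2}{8L}.
\]
Then $\Span(U)\le\frac32L$. Moreover, suppose that a state $s$, distributions $p,q$ and numbers $\rho\in\mathbb R$, $\varepsilon\ge0$ satisfy
\begin{equation}\label{eq:sandwich}
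pb-b(s)\;\le\;\rho\;\le\;qu-u(s)+\varepsilon .
\end{equation}
Then, with $h=H(p,q)$,
\[
\rho\le pU-U(s)+\tfrac32\varepsilon+3h\sqrt{\Var_p(b)}+20Lh^2 .
\]
\end{lemma}

\section{Variance-Aware Regret Bound in Communicating MDPs}

We can now state the main result.

\begin{theorem}[Regret of \KLUCRL]\label{thm:main}
Let $M$ be a communicating MDP, $T\ge3$ and $\delta\in(0,1)$. From any initial state, with probability at least $1-3\delta$, \KLUCRL\ satisfies
\[
\kR_T\le\Bigl(24\sqrt{S\textstyle\sum_{s,a}\Vs_{s,a}}+16\sqrt{SA}+\sqrt2D\Bigr)\sqrt{TB}+326\,(D+2)S^2AB\log(eT).
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} implies \eqref{eq:TM}, and hence also the asymptotic form that \citet{talebi} deduce from \eqref{eq:TM}. Indeed, ergodic MDPs are communicating, and our coefficient of $\sqrt{TB}$ is at most theirs term by term. Since $D+2\le3T_M$, our last term is at most a numerical constant times $T_MS^2AB\log T$, which is $\Ot(T_MS^2A^2\log T)$.
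\end{remark}

\paragraph{Sketch of proof of Theorem~\ref{thm:main}.}
The full proof is in Appendix~\ref{app:regret}. At a pair with $n$ earlier visits, the true and optimistic transition laws are within Hellinger distance $\sqrt{8SB/n}$. Lemma~\ref{lem:drift} then bounds the regret of the step by the expected increment of a potential, plus errors of order
\[
\sqrt{SB\Vs_{s,a}/n},\qquad \sqrt{B/n},\qquad DSB/n .
\]
Within an episode the increments telescope, up to a martingale that contributes the term of order $D\sqrt{TB}$. Summing the three errors gives the other three terms of the theorem.

\begin{remark}\label{rem:evi}
In practice, \KLUCRL\ selects its model and policy by Extended Value Iteration, which need not guarantee \eqref{eq:rule}. Lemma~\ref{lem:optimism} holds for that implementation too (Appendix~\ref{app:background}), and therefore so does Theorem~\ref{thm:main}.
\end{remark}

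\section{Conclusion}

The variance-aware bound for \KLUCRL\ follows from the standard optimistic argument once the optimistic bias is corrected by a quadratic term. The corrected inequality holds from the first step onward. There is thus no initial phase to analyze, which was the part of the original proof that relied on ergodicity. The factor $S$ in front of $\sum_{s,a}\Vs_{s,a}$ comes from the radius $C_p$ of the confidence sets, and our argument does not remove it.

\begin{thebibliography}{99}

\bibitem[Azar et~al.(2017)]{azar}
M.~G. Azar, I.~Osband, and R.~Munos.
Minimax regret bounds for reinforcement learning.
In \emph{ICML}, 2017.

\bibitem[Boone and Zhang(2024)]{boone}
V.~Boone and Z.~Zhang.
Achieving tractable minimax optimal regret in average reward MDPs.
In \emph{NeurIPS}, 2024. arXiv:2406.01234.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}.
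Cambridge University Press, 2006.

\bibitem[Filippi et~al.(2010)]{filippi}
S.~Filippi, O.~Capp\'e, and A.~Garivier.
Optimism in reinforcement learning and Kullback--Leibler divergence.
In \emph{Allerton Conference}, 2010. arXiv:1004.5229.

\bibitem[Fruit et~al.(2020)]{fruit}
R.~Fruit, M.~Pirotta, and A.~Lazaric.
Improved analysis of UCRL2 with empirical Bernstein inequality.
arXiv:2007.05456, 2020.

\bibitem[Jaksch et~al.(2010)]{jaksch}
T.~Jaksch, R.~Ortner, and P.~Auer.
Near-optimal regret bounds for reinforcement learning.
\emph{Journal of Machine Learning Research}, 11:1563--1600, 2010.

\bibitem[Puterman(1994)]{puterman}
M.~L. Puterman.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
Wiley, 1994.

\bibitem[Talebi and Maillard(2018)]{talebi}
M.~S. Talebi and O.-A. Maillard.
Variance-aware regret bounds for undiscounted reinforcement learning in MDPs.
In \emph{Algorithmic Learning Theory}, PMLR 83:770--805, 2018. arXiv:1803.01626.

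\bibitem[Wang et~al.(2024a)]{wangK}
K.~Wang, O.~Oertell, A.~Agarwal, N.~Kallus, and W.~Sun.
More benefits of being distributional: Second-order bounds for reinforcement learning.
In \emph{ICML}, 2024.

\bibitem[Wang et~al.(2024b)]{wangZ}
Z.~Wang, D.~Zhou, J.~C.~S. Lui, and W.~Sun.
Model-based RL as a minimalist approach to horizon-free and second-order bounds.
arXiv:2408.08994, 2024.

\bibitem[Zamir et~al.(2026)]{zamir}
G.~Zamir, M.~Zurek, and Y.~Chen.
Optimal variance-dependent regret bounds for infinite-horizon MDPs.
arXiv:2603.23926, 2026.

\bibitem[Zhou et~al.(2023)]{zhou23}
R.~Zhou, Z.~Zhang, and S.~S. Du.
Sharp variance-dependent bounds in reinforcement learning: Best of both worlds in stochastic and deterministic environments.
In \emph{ICML}, 2023.

\bibitem[Zhou et~al.(2026)]{zhou26}
R.~Zhou, Z.~Zhang, M.~Fazel, and S.~S. Du.
Asymptotically optimal regret for reinforcement learning without horizon dependence.
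arXiv:2607.19854, 2026.

\end{thebibliography}

\appendix

\section{Transportation Inequalities}\label{app:ineq}

\subsection{Proof of Lemma~\ref{lem:hellinger}}

For (i), the inequality $-\log z\ge1-z$ gives
\[
\KL(p,q)=-2\sum_{y:\,p(y)>0}p(y)\log\sqrt{\frac{q(y)}{p(y)}}\ge2-2\sum_y\sqrt{p(y)q(y)}=H(p,q)^2 .
\]
For (ii), shift $f$ so that $pf=0$. Then $|f|\le\Span(f)$. With $d=\sqrt q-\sqrt p$ we have $q-p=2d\sqrt p+d^2$, so
\[
qf-pf=2\sum_y d(y)\sqrt{p(y)}\,f(y)+\sum_y d(y)^2f(y)\le2\|d\|_2\sqrt{\Var_p(f)}+\Span(f)\|d\|_2^2
\]
by Cauchy--Schwarz. \qed

\subsection{Proof of Lemma~\ref{lem:drift}}

We have $0\le w\le2L$, so $\Span(U)\le L+(2L)^2/(8L)=\frac32L$. Write $\Delta f=pf-f(s)$, and set
\[
\sigma=\Bigl(\sum_y p(y)\bigl(w(y)-w(s)\bigr)^2\Bigr)^{1/2},\qquad
\eta=\varepsilon+2h\Bigl(\sqrt{\Var_p(b)}+\sigma\Bigr)+Lh^2\ge0 .
\]
Standard deviation is a seminorm and $\Var_p(w)\le\sigma^2$, so $\sqrt{\Var_p(u)}\le\sqrt{\Var_p(b)}+\sigma$. Lemma~\ref{lem:hellinger}(ii), applied to $u$, therefore turns \eqref{eq:sandwich} into
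\[
\Delta b\le\rho\le\Delta u+\eta .
\]
In particular $\Delta w=\Delta u-\Delta b\ge-\eta$. Expanding the square in $\sigma^2$ and using $0\le w(s)\le2L$, we get
\[
\Delta(w^2)=\sigma^2+2w(s)\,\Delta w\ge\sigma^2-4L\eta .
\]
Hence
\begin{align*}
\rho-\Delta U=(\rho-\Delta u)-\frac{\Delta(w^2)}{8L}
&\le\frac32\eta-\frac{\sigma^2}{8L}\\
&=\frac32\varepsilon+3h\sqrt{\Var_p(b)}+\frac32Lh^2+\Bigl(3h\sigma-\frac{\sigma^2}{8L}\Bigr).
\end{align*}
The last bracket equals $18Lh^2-(\sigma-12Lh)^2/(8L)$, which is at most $18Lh^2$. \qed

\section{Regret Upper Bound: Proof of Theorem~\ref{thm:main}}\label{app:regret}

Let $L=D+2$. If $M\in\cM_k$, let $U_k$ be the potential of Lemma~\ref{lem:drift} for $b=b^\star$ and $u=u_k$; both have span at most $L$ by Lemmas~\ref{lem:span} and~\ref{lem:optimism}. Otherwise let $U_k=0$. Write $k(t)$ for the episode containing $t$, and put $n_t=N^+_{k(t)}(s_t,a_t)$.

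\paragraph{Step 1: The martingale.}
Let $\cF_t$ be the history up to and including the choice of $a_t$. It determines $U_{k(t)}$. Given $\cF_t$, the variable
\[
X_t=\mu(s_t,a_t)-r_t+p_{s_t,a_t}U_{k(t)}-U_{k(t)}(s_{t+1})
\]
has mean zero and lies in an interval of length $\ell=1+\frac32L=\frac32D+4$. For such martingale differences, the Azuma--Hoeffding inequality \citep[Lemma~A.7]{cbl} states that $\mathbb P(\sum_{t\le T}X_t>x)\le\exp(-2x^2/(T\ell^2))$ for $x>0$. So with probability at least $1-\delta$,
\begin{equation}\label{eq:azuma}
\sum_{t=1}^TX_t\le\ell\sqrt{T\log(1/\delta)/2}\le(\sqrt2D+3)\sqrt{TB}.
\end{equation}
By Proposition~\ref{prop:conf}, with probability at least $1-3\delta$, inequality \eqref{eq:azuma} holds and $M\in\cM_{k(t)}$ for all $t\le T$. We work on this event from now on.

\paragraph{Step 2: The regret of one step.}
Fix $t\le T$, and write $k=k(t)$, $(s,a)=(s_t,a_t)$, $p=p_{s,a}$ and $q=\tilde p^{\,k}_{s,a}$. We claim that
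\[
H(p,q)\le\sqrt{8SB/n_t},\qquad \tilde\mu_k(s,a)-\mu(s,a)\le2\sqrt{B/n_t}.
\]
If $N_k(s,a)>0$, both bounds follow from the triangle inequality through the empirical estimates, Lemma~\ref{lem:hellinger}(i) and \eqref{eq:radii}. Otherwise $n_t=1$, and they hold because $H\le\sqrt2$ and mean rewards lie in $[0,1]$.

Since $n_t\le t_k$, we also have $1/\sqrt{t_k}\le\sqrt{B/n_t}$. Thus \eqref{eq:bellman} and Lemma~\ref{lem:optimism} give
\[
pb^\star-b^\star(s)\;\le\;g^\star-\mu(s,a)\;\le\;qu_k-u_k(s)+3\sqrt{B/n_t},
\]
which is \eqref{eq:sandwich}. We apply Lemma~\ref{lem:drift} and add $\mu(s,a)-r_t$ to both sides:
\begin{equation}\label{eq:step}
g^\star-r_t\le X_t+U_k(s_{t+1})-U_k(s_t)+\frac92\sqrt{\frac B{n_t}}+3\sqrt{\frac{8SB\,\Vs_{s_t,a_t}}{n_t}}+\frac{160LSB}{n_t}.
\end{equation}

\paragraph{Step 3: Summation.}
Suppose that the $j$-th visit to $(s,a)$ occurs at time $t$. The stopping rule gives $j\le N_{k(t)}(s,a)+n_t\le2n_t$, so $1/n_t\le2/j$. Let $N(s,a)$ be the total number of visits to $(s,a)$ up to time $T$. We use $\sum_{j\le N}1/j\le\log(eT)$ for $N\le T$, then $\sum_{j\le N}j^{-1/2}\le2\sqrt N$ and Cauchy--Schwarz, to get
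\[
\Lambda:=\sum_{t=1}^T\frac1{n_t}\le2SA\log(eT),\qquad
\sum_{t=1}^T\sqrt{\frac{\alpha_{s_t,a_t}}{n_t}}\le\sum_{s,a}\sqrt{8\alpha_{s,a}N(s,a)}\le\sqrt{8T\sum_{s,a}\alpha_{s,a}}
\]
for all weights $\alpha_{s,a}\ge0$.

In every episode $k$ except possibly the last, some pair $(s,a)$ is played $N_k^+(s,a)$ times, which contributes $1$ to $\Lambda$. Also $\Lambda\ge1/n_1=1$. So there are at most $\Lambda+1\le2\Lambda$ episodes. Within each episode, the terms $U_k(s_{t+1})-U_k(s_t)$ telescope to at most $\Span(U_k)\le\frac32L$. Their total is therefore at most $3L\Lambda$.

Summing \eqref{eq:step} over $t$, with \eqref{eq:azuma} and the weights $\alpha=1$ and $\alpha=\Vs$, gives
\[
\kR_T\le\Bigl(\sqrt2D+3+\tfrac92\sqrt{8SA}+24\sqrt{S\textstyle\sum_{s,a}\Vs_{s,a}}\Bigr)\sqrt{TB}+(160SB+3)L\Lambda .
\]
Finally, $3+\frac92\sqrt{8SA}\le16\sqrt{SA}$ and $(160SB+3)\Lambda\le326\,S^2AB\log(eT)$. \qed

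\section{Background Material on Span and Optimism}\label{app:background}

\subsection{Proof of Lemma~\ref{lem:span}}

Fix $x\ne y$. From $s_1=x$, run a policy that reaches $y$ after $\tau$ steps, where $\EE[\tau]\le D$. By assumption, $f(s_t)-t$ is a supermartingale with bounded increments. Optional stopping gives $f(y)-f(x)\le\EE[\tau]\le D$. The function $b^\star$ satisfies the assumption, because \eqref{eq:bellman} gives $p_{s,a}b^\star-b^\star(s)\le g^\star-\mu(s,a)\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:optimism}}

Take $u_k=\tilde b_k$. Since $M\in\cM_k$, equation \eqref{eq:extended} gives $p_{s,a}\tilde b^\star_k-\tilde b^\star_k(s)\le\tilde g^\star_k\le1$ for all $(s,a)$. Hence $\Span(\tilde b^\star_k)\le D$ by Lemma~\ref{lem:span}, and $\Span(u_k)\le D+2$ by \eqref{eq:rule}. For $a=\tilde\pi_k(s)$, the Bellman equation of $\tilde\pi_k$ in the selected model reads
\[
\tilde\mu_k(s,a)+\tilde p^{\,k}_{s,a}u_k-u_k(s)=\tilde g_k .
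\]
By \eqref{eq:rule} and $M\in\cM_k$, we have $\tilde g_k\ge\tilde g^\star_k-1/\sqrt{t_k}\ge g^\star-1/\sqrt{t_k}$. \qed

\subsection{Extended Value Iteration}

This subsection is needed only for Remark~\ref{rem:evi}. Extended Value Iteration computes
\[
f_0=0,\qquad f_{i+1}(s)=\max_{a\in\cA,\;M'\in\cM_k}\bigl(\mu'(s,a)+p'_{s,a}f_i\bigr).
\]
It stops at an index $i$ with $\Span(f_{i+1}-f_i)\le1/\sqrt{t_k}$, and returns the maximizers as its policy and model. Suppose that $M\in\cM_k$, and take $u_k=f_i$. The right-hand side in Lemma~\ref{lem:optimism} is then $f_{i+1}(s)-f_i(s)$.

The update is monotone and commutes with adding constants, so $f_1\le f_0+1$ gives $f_{i+1}\le f_i+1$. Thus $p_{s,a}f_i\le f_{i+1}(s)\le f_i(s)+1$ for all $(s,a)$, and $\Span(f_i)\le D$ by Lemma~\ref{lem:span}. Next, let $s$ minimize $f_i-b^\star$, and let $a$ attain the maximum in \eqref{eq:bellman} at $s$. Then
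\[
f_{i+1}(s)-f_i(s)\ge\mu(s,a)+p_{s,a}f_i-f_i(s)\ge\mu(s,a)+p_{s,a}b^\star-b^\star(s)=g^\star .
\]
By the stopping criterion, $f_{i+1}-f_i\ge g^\star-1/\sqrt{t_k}$ at every state. \qed

\end{document}
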